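# How Much Can One More Factor Hurt a Large Factor Model? Sharp Exponents, Correlated Noise, and Negative Ridge

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much the all-inclusive ridge estimator of a stochastic discount factor (SDF) can deteriorate when its factor library grows and its penalty is re-tuned. Xiong (2026) ties the harm from independent low-variance factors to their aggregate variance. We let the new factors be correlated with the old ones. We assume $T$ i.i.d. Gaussian observations, a maximal Sharpe ratio bounded above and below, and a penalty chosen optimally in hindsight. For $1/T\ll\varepsilon\ll1$, one unpriced factor of bounded variance can raise the squared Hansen–Jagannathan distance from order $\varepsilon$ to order $\varepsilon^{1/2}$. If negative penalties are allowed, the worst case is of order $\varepsilon^{2/3}$. No single factor does more harm, and neither does a merger with a second library of error $\varepsilon$. Negative ridge matters even more for the Sharpe ratio. With nonnegative penalties, one volatile factor can remove almost all of a nearly optimal Sharpe ratio. With real penalties, a relative loss of $\varepsilon$ grows to order $\varepsilon^{1/3}$ at worst, and this is attained. The proofs rest on matching finite-sample bounds for the tuned pricing error that hold for every covariance spectrum.

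## 1 Introduction

Large factor models spare the researcher from screening candidates. Every factor enters a ridge regression, and one penalty is tuned (Kozak et al., 2020; Didisheim et al., 2024). Xiong (2026) gives a finite-sample account of this *all-inclusive ridge estimator*. Its low-variance principal component (PC) factors act as an extra penalty on the remaining ones. This *self-induced regularization* explains why independent noise factors and weak factors can hurt, and why a negative penalty can help.

New factors, however, are rarely independent of old ones. In the experiments of Xiong (2026, Section 6.4), for instance, libraries built from the same stock returns are pooled. We therefore ask how far the conclusions for independent factors extend. First, what is the largest increase in pricing error that one added factor can cause? Second, if two libraries each price well, must their union price well? Third, how much protection does negative ridge offer?

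### 1.1 Main Results

We assume i.i.d. Gaussian returns and a maximal Sharpe ratio of constant order. Suppose a library has optimally tuned loss $O(\varepsilon)$, where $1/T\ll\varepsilon\ll1$. The table gives the worst possible order of the re-tuned loss after one nonrandom factor is added.

| Loss | Penalty $z\ge0$ | Penalty $z\in\mathbb R$ |
|---|---|---|
| Squared Hansen–Jagannathan (HJ) distance | $\varepsilon^{1/2}$ | $\varepsilon^{2/3}$ |
| Share of the maximal squared Sharpe ratio lost | $1-O(\varepsilon)$ | $\varepsilon^{1/3}$ |

Theorem 3 gives the upper bounds, and Theorems 4 and 5 give examples attaining all four entries. These results answer our questions as follows.

(i) **One factor can cause polynomial harm.** One independent factor costs at most a constant multiple of the pricing error plus a term of order $1/T$. A correlated factor can attain either HJ exponent while having zero premium and leaving the tail variance unchanged. For each individual library, Theorem 2 identifies the worst-case pricing error up to constants.

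(ii) **Mergers obey the same laws.** The three exponents also bound the loss of a union of two libraries in terms of their separate losses. The HJ exponents are attained even when the second library consists of the true tangency portfolio and one noise factor.

(iii) **Negative ridge improves the exponents.** For the Sharpe ratio, it turns a possible collapse into a vanishing loss.

### 1.2 Comparison to Prior Work

#### 1.2.1 Non-Asymptotic Bounds for Ridge

Theorem 1 of Xiong (2026) bounds the distance between ridge and a PC regression benchmark when the spectral tail has high effective rank. Under related conditions, Tsigler and Bartlett (2023) bound the risk of ridge in well-specified regression from both sides. Tsigler et al. (2025) study ridge classification of a two-cluster mixture under an effective-rank condition. In the Gaussian case with clean labels, multiplying each observation by its label turns their model into ours, and their performance measure into the Sharpe ratio.

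Cheng and Montanari (2024) give dimension-free risk approximations for nonnegative penalties and independent regression noise. Zhao (2026) shows that the squared tail spectrum limits stable negative ridge in spiked regression models.

The bias and variance expressions we use, and the split into high- and low-variance PCs, come from this literature. Our Theorem 1 needs no spectral assumption. Its lower bound holds simultaneously for all real penalties at which the ridge matrix is invertible, including those beyond the stable range. We need this generality because we assume only that a library performs well.

#### 1.2.2 Adding Features to Tuned Ridge

Nakkiran et al. (2021) prove that tuned ridge improves with model size in an isotropic random-projection model. Ignatiadis and Lolas (2020) compute the cost of a proportionally large group of noise features. To our knowledge, the worst-case cost of one feature, or of a merger, has not been determined before.

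### 1.3 Additional Literature

Dhillon et al. (2013) and Wu et al. (2025) compare different estimators instance by instance. We compare one estimator across libraries. The penalized approximation error $A$ defined below is a standard upper bound on ridge bias (Mourtada and Rosasco, 2022), and its monotonicity reflects the theory of sums of kernels (Aronszajn, 1950). The gap between $A$ and the true bias is familiar from source conditions in kernel regression (Li et al., 2023). Kobak et al. (2020) showed that implicit regularization can make negative penalties optimal.

### 1.4 Mathematical Notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\mathbf e_j$ is a coordinate vector. Positive constants $c,C$ may change between occurrences. They, and the constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $C_{\rm NA}$ in Assumption 1.

Throughout, fix $t\in[1,cT]$. *With high probability* (w.h.p.) means with probability at least $1-Ce^{-t}$.

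## 2 Model

### 2.1 Preliminary: Test Assets and Factor Libraries

To compare libraries, we evaluate them on common test assets.

**Assumption 1** (Data generating process). The rows of $\mathbb Z\in\mathbb R^{T\times D}$ are independent copies of the excess return vector $\boldsymbol Z=(Z_1,\dots,Z_D)^\top\sim\mathcal N(\theta,I_D)$, where $1/C_{\rm NA}\le\|\theta\|^2\le C_{\rm NA}$.

This assumption is maintained throughout. The identity covariance is a normalization, and $\|\theta\|$ is the maximal Sharpe ratio. The upper bound is the no-asymptotic-arbitrage condition of Xiong (2026). The lower bound is an additional assumption.

A *library* is a vector of $P$ factors $\boldsymbol F=S^\top\boldsymbol Z$, for a nonrandom, nonzero $S\in\mathbb R^{D\times P}$. We identify it with $K=SS^\top$. The nonzero eigenvalues of $K$ are those of the factor covariance matrix $\Sigma=S^\top S$. Adding the factor $v^\top\boldsymbol Z$ gives $K+vv^\top$, and merging two libraries gives $K_1+K_2$.

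The model of Xiong (2026) is the case $S=\Sigma^{1/2}$, $\theta=\Sigma^{-1/2}\mu$. Appending independent mean-zero assets on which no factor loads changes none of the losses below, and we do so freely.

### 2.2 SDF Estimation and Tuned Ridge

Let $\mathbb F=\mathbb ZS$. Call $z\in\mathbb R$ *admissible* if $\mathbb F\mathbb F^\top+TzI$ is invertible. The ridge SDF is $1-b(z)^\top\boldsymbol Z$, where
$$
b(z)=S\,\mathbb F^\top(\mathbb F\mathbb F^\top+TzI)^{-1}\mathbf 1_T .
$$
With $s=1/(1+\|\theta\|^2)$, the squared HJ distance (Hansen and Jagannathan, 1997; Xiong, 2026, Proposition 1) is
$$
\delta^2(b)=(b-s\theta)^\top(I+\theta\theta^\top)(b-s\theta)\asymp\|b-s\theta\|^2 .
$$
The *Sharpe loss* is
$$
\ell(b)=1-\frac{(\theta^\top b)_+^2}{\|\theta\|^2\|b\|^2}=\min_{a\ge0}\frac{\|ab-\theta\|^2}{\|\theta\|^2}\lesssim\delta^2(b),
$$
with $\ell(0)=1$.

Let $\delta_+^2(K)$ and $\ell_+(K)$ be the infima of these losses over admissible $z\ge0$. Let $\delta_{\mathbb R}^2(K)$ and $\ell_{\mathbb R}(K)$ be the infima over all admissible $z$. We write $\bullet$ for either $+$ or $\mathbb R$. All four quantities are at most one, as $z\to\infty$ shows. The infima are taken after seeing the sample, so our lower bounds apply to every data-driven choice of an admissible penalty in the given range.

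## 3 Theoretical Results: Pricing Error Bounds

### 3.1 Quantities in the PC Factor Space

Rotate the assets so that $K=\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_D)$ with $\lambda_1\ge\dots\ge\lambda_D\ge0$. For $\kappa>0$, define the bias and the variance
$$
B(\kappa)=\sum_j\Big(\frac{\kappa}{\lambda_j+\kappa}\Big)^2\theta_j^2,\qquad
V(\kappa)=\frac1T\sum_j\Big(\frac{\lambda_j}{\lambda_j+\kappa}\Big)^2 .
$$
Define also the penalized approximation error and the cost of under-specification,
$$
A(\kappa)=\sum_j\frac{\kappa}{\lambda_j+\kappa}\theta_j^2,\qquad
U(\kappa)=\sum_{j:\lambda_j\le\kappa}\theta_j^2 .
$$

Set $n=400T$. We measure self-induced regularization by $\Delta=T^{-1}\sum_{j>n}\lambda_j$. The cutoff is a convenience. If $k\le n$ and $\lambda_{k+1}\le\kappa$, Cauchy–Schwarz shows that $\Delta$ is within $40\kappa\sqrt{V(\kappa)}$ of the shift $T^{-1}\sum_{j>k}\lambda_j$ used by Xiong (2026).

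Finally, let
$$
R_\bullet(K)=\inf_\kappa\,\{B(\kappa)+V(\kappa)\},\qquad
\Phi_\bullet(K)=\inf_\kappa\,\{A(\kappa)+V(\kappa)\}.
$$
Both infima run over $\kappa>0$, with the further restriction $\kappa\ge\Delta$ when $\bullet=+$. Letting $\kappa\to\infty$ shows that both are at most $\|\theta\|^2$.

### 3.2 Main Results: Two-Sided Bounds and the Cost of Enlargement

**Theorem 1** (Two-sided bounds). *For every library, the following hold simultaneously w.h.p.*

*(1) For every $\kappa>0$ with $V(\kappa)\le c$, the penalty $z=\kappa-\Delta$ is admissible, and $\delta^2(b(z))\lesssim B(\kappa)+V(\kappa)+t/T$.*

*(2) For every admissible $z\in\mathbb R$ with $\delta^2(b(z))\le c$, we have $\kappa:=|z+\Delta|>0$, and $B(\kappa)+V(\kappa)\lesssim\delta^2(b(z))+t/T$.*

*(3) $\inf_{\kappa>0}\{U(\kappa)+V(\kappa)\}\lesssim\ell_{\mathbb R}(K)+t/T$.*

*In particular,*
$$
\delta_\bullet^2(K)+t/T\asymp R_\bullet(K)+t/T. \tag{1}
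$$

The next theorem says that the worst added factor replaces $B$ by $A$ in this formula.

**Theorem 2** (The worst added factor). *Fix a library $K$ and $\bullet\in\{+,\mathbb R\}$.*

*(1) If $K'$ is obtained by adding any $q$ factors, then w.h.p. $\delta_\bullet^2(K')\lesssim\Phi_\bullet(K)+(q+t)/T$.*

*(2) There is one factor, which may load on an appended mean-zero asset, whose addition gives $\delta_\bullet^2(K')+t/T\gtrsim\Phi_\bullet(K)$ w.h.p.*

We can also bound the new loss using only the old losses.

**Theorem 3** (Power laws). *Let $(\mathcal E,\gamma)$ be one of $(\delta_+^2,1/2)$, $(\delta_{\mathbb R}^2,2/3)$ and $(\ell_{\mathbb R},1/3)$. For any two libraries, w.h.p.*
$$
\mathcal E(K_1+K_2)\lesssim\big(\mathcal E(K_1)+t/T\big)^\gamma+\mathrm{rank}(K_2)/T, \tag{2}
$$
$$
\mathcal E(K_1+K_2)\lesssim\big(\mathcal E(K_1)+\mathcal E(K_2)+t/T\big)^\gamma. \tag{3}
$$
*If $K_1$ and $K_2$ commute, the bounds for $\delta_+^2$ and $\delta_{\mathbb R}^2$ hold with $\gamma=1$. This includes independent libraries, for which $K_1K_2=0$.*

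### 3.3 Interpretations of the Main Results

The mechanism is visible in the identity
$$
A(\kappa)=\min_\beta\big\{\|S\beta-\theta\|^2+\kappa\|\beta\|^2\big\}.
$$
The bias $B(\kappa)$ is the first term at the minimizer. A new factor cannot raise the sum, but it can move a fixed share of it from the penalty into the bias. The factor that we use for Theorem 2(2) is, apart from a degenerate case, a noisy copy of the tangency portfolio. Ridge holds it in order to reduce its coefficients, and thereby imports its noise.

The remedy is to lower the effective penalty $\kappa$. With $z\ge0$, self-induced regularization stops this at $\kappa=\Delta$, which leads to the exponent $1/2$. With negative ridge, $\kappa$ can fall until the variance takes over, which leads to $2/3$.

## 4 Applications of Pricing Error Bounds

All examples have $\theta=\mathbf e_1$. Thus $Z_1$ is the tangency portfolio, and the other assets are unpriced.

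### 4.1 Role of a Correlated Noise Factor

**Theorem 4** (The HJ exponents are sharp). *Let $t/T\le\varepsilon\le c$ and $p=\lceil T/\varepsilon\rceil$. Let $K$ consist of the factors*
$$
Z_1+Z_2,\qquad Z_2,\qquad \varepsilon^{3/4}Z_j\quad(4\le j\le p+3).
$$
*For $(\bullet,\gamma)=(+,1/2)$ or $(\mathbb R,2/3)$, obtain $K'$ by adding the factor $Z_2+\varepsilon^{\gamma/2}Z_3$. Then w.h.p.*
$$
\delta_\bullet^2(K)\lesssim\varepsilon,\qquad \delta_\bullet^2(K')\asymp\varepsilon^\gamma .
$$
*The same holds if $Z_1$ is added as well, although the two added factors on their own have $\delta_+^2\lesssim t/T$.*

The factor $Z_2+\varepsilon^{\gamma/2}Z_3$ has zero premium and variance at most two. The bottom $p$ PC factors, whose effective rank is at least $T/\varepsilon$, are the same before and after it is added. Hence the conclusion of Xiong (2026, Section 4.1), that noise factors hurt through the tail variance they contribute, does not extend to correlated factors. This does not conflict with the comparison to PC regression there, because that benchmark changes too.

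### 4.2 Role of a Priced Factor under Square-Root Decay

The worst case does not require a contrived spectrum. Xiong (2026, Section 3.4) notes that $\lambda_j\asymp j^{-1/2}$ matches the random Fourier feature calibration of Didisheim et al. (2024).

**Corollary 1.** *Let $K$ consist of $j^{-1/4}Z_j$ for $j\le P=\lceil T^a\rceil$, where $3/2<a<2$. Let $t\le\sqrt T$, and let $T$ be sufficiently large. Then w.h.p.*
$$
\delta_+^2(K)\asymp P/T^2,\qquad \delta_{\mathbb R}^2(K)\asymp(\log T/T)^{1/2}.
$$
*For each of the two errors, a suitable noisy multiple of $Z_1$, when added, raises it w.h.p. to order $\sqrt P/T$ and $(\log T/T)^{1/3}$, respectively.*

### 4.3 Negative Ridge and the Sharpe Ratio

**Theorem 5** (Sharpe ratio lower bounds). *Let $t/T\le\varepsilon\le c$, $p=\lceil T\varepsilon^{-5}\rceil$ and $\sigma^4=\varepsilon T/p$. Let $K$ consist of $Z_1$ and of $\sigma Z_j$ for $3\le j\le p+2$. Obtain $K_\eta$ by adding $Z_1+\eta Z_2$. Then w.h.p. $\ell_+(K)\lesssim\varepsilon$, and:*

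*(1) For $\eta=\varepsilon^{1/6}$, we have $\ell_{\mathbb R}(K_\eta)\asymp\varepsilon^{1/3}$.*

*(2) For $\eta=1/(8\sqrt\varepsilon)$, we have $\ell_+(K_\eta)\ge1-C\varepsilon$.*

*(3) For $\eta=\varepsilon^{1/4}$, every coefficient vector $\beta$ in the row space of the enlarged data matrix $\mathbb F$ has $\ell(S\beta)\gtrsim\varepsilon^{1/2}$.*

In part (2), the added factor is volatile and has a small Sharpe ratio. Every nonnegative penalty then loses almost the entire Sharpe ratio. By Theorem 3, some negative penalty retains a share $1-O(\varepsilon^{1/3})$ of its square.

Part (3) shows that a polynomial cost remains if ridge is replaced by sample PC regression, another spectral filter, or gradient descent started at zero.

## 5 Discussions

Tuned ridge tolerates a few arbitrary factors, in the sense that a vanishing pricing error continues to vanish. Its rate can deteriorate, and the worst deterioration depends on whether negative penalties are allowed.

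These are worst-case statements for Gaussian data. We have not optimized the constants, analyzed a feasible tuning rule, or measured the effect in market data. We also do not claim that any estimator attains the bound in Theorem 5(3).

# Appendix

We repeatedly use the following facts. The functions $A$ and $B$ are nondecreasing in $\kappa$, and $V$ is nonincreasing. Replacing $\kappa$ by $a\kappa$ changes each of them by a factor of at most $\max(a,1/a)^2$.

## A Proof of Theorem 1

### A.1 Definitions

Work in the PC basis, with $D>n$. Put $\iota=\mathbf 1_T/\sqrt T$ and
$$
W=\mathbb Z/\sqrt T=G+\iota\theta^\top,
$$
where $G$ has i.i.d. $\mathcal N(0,1/T)$ entries. Let $h=\min(n,\mathrm{rank}\,K)$. The subscript $H$ selects the first $h$ coordinates, and $L$ selects the rest. Thus $\Lambda_H$ is invertible, and $\Lambda_L=0$ if $h<n$. Define
$$
\omega^2=\lambda_{n+1}^2+\frac1T\sum_{j>n}\lambda_j^2,\qquad E=W_L\Lambda_LW_L^\top-\Delta I,
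$$
$$
g_\kappa=\Lambda_H(\Lambda_H+\kappa I)^{-1},\qquad V_H(\kappa)=\frac{\mathrm{tr}(g_\kappa^2)}T .
$$
For $\rho>0$, define
$$
r_\rho=\iota-\rho W_H\theta_H,\qquad \nu_\rho=\|r_\rho\|,\qquad \xi_\rho=W_H^\top r_\rho,\qquad m_\rho=1-\rho(1+\|\theta_H\|^2).
$$
Note that $m_s=s\|\theta_L\|^2$.

### A.2 Algebraic Identities

For admissible $z$, let $\alpha=(W\Lambda W^\top+zI)^{-1}\iota$ and $\bar z=z+\Delta$. Then $b=b(z)=\Lambda W^\top\alpha$. Splitting the equation for $\alpha$ gives, for every $\rho$,
$$
(\bar zI+E)\alpha=r_\rho-W_H(b_H-\rho\theta_H),\qquad \Lambda_H^{-1}b_H=W_H^\top\alpha. \tag{4}
$$

### A.3 Concentration Inequalities

We use two published bounds, valid for every $x\ge0$.

- **Gaussian matrices** (Vershynin, 2010, Corollary 5.35). Let $N$ be an $m\times k$ standard Gaussian matrix. With probability at least $1-2e^{-x^2/2}$, every unit vector $v$ satisfies $\big|\|Nv\|-\sqrt m\big|\le\sqrt k+x$.
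- **Weighted chi-squares** (Laurent and Massart, 2000, Lemma 1). Let $a_j\ge0$, and let $\zeta_j$ be independent standard normals. With probability at least $1-2e^{-x}$, we have $|\sum_ja_j(\zeta_j^2-1)|\le2\|a\|\sqrt x+2\|a\|_\infty x$.

The first lemma is standard.

**Lemma 1.** *For fixed $a_j\ge0$, with probability at least $1-2e^{-T}$,*
$$
\Big\|G\,\mathrm{diag}(a)G^\top-\frac{\sum_ja_j}{T}I\Big\|\le\frac{8\|a\|}{\sqrt T}+16\|a\|_\infty .
$$

*Proof.* Take a $1/4$-net of the unit sphere with at most $9^T$ points. The operator norm is at most twice the largest absolute quadratic form on the net (Vershynin, 2010, Lemmas 5.2 and 5.4). Apply the chi-square bound with $x=4T$ at each point. ∎

**Lemma 2.** *The following hold w.h.p.*

*(a) $\|W_H\|\lesssim1$. Moreover, $\|Wv\|\ge\|v\|/2$ for all $v$ supported on the first $\lfloor T/100\rfloor$ coordinates.*

*(b) $\|E\|+\|\Lambda_LW_L^\top\|\lesssim\omega$.*

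*(c) $\|\Lambda W^\top\alpha-\rho\theta\|\ge\omega\|\alpha\|/\sqrt2$ for all $\alpha\in\mathbb R^T$ and all $\rho\in\mathbb R$.*

*Proof.* (a) The first claim follows from the Gaussian matrix bound and $h\le400T$. For the second, project onto $\iota^\perp$, as in Xiong (2026, Lemma 6). This removes the mean and leaves a Gaussian matrix with $T-1$ rows. Hence $\|Wv\|/\|v\|\ge(\sqrt{T-1}-\sqrt T/10-\sqrt{2t})/\sqrt T\ge1/2$.

(b) Lemma 1 with weights $\lambda_j^2$, $j\in L$, gives $\|G_L\Lambda_L\|\lesssim\omega$. Also $\|\Lambda_L\theta_L\|\lesssim\omega$, so $\|\Lambda_LW_L^\top\|\lesssim\omega$. Now write
$$
E=(G_L\Lambda_LG_L^\top-\Delta I)+G_L\Lambda_L\theta_L\iota^\top+\iota\theta_L^\top\Lambda_LW_L^\top,
$$
and apply Lemma 1 to the first term.

(c) Assume $\omega>0$. Let $\Pi$ project onto the orthogonal complement of $\theta$ and $\Lambda\theta$. Then
$$
\Pi(\Lambda W^\top\alpha-\rho\theta)=\Pi\Lambda G^\top\alpha .
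$$
The $j$-th singular value of $\Pi\Lambda$ is at least $\lambda_{j+2}$. By rotation invariance of $G$, the smallest eigenvalue of $G\Lambda\Pi\Lambda G^\top$ therefore stochastically dominates that of $G\,\mathrm{diag}(a)G^\top$, where $a_j=\min(\lambda_{j+2},\lambda_{n+1})^2$. Here eigenvalues with index above $D$ are zero.

These weights satisfy $\sum_ja_j\ge T\omega^2$ and $\sum_ja_j\ge399T\|a\|_\infty$. Since $\|a\|^2\le\|a\|_\infty\sum_ja_j$, the relative deviation in Lemma 1 is at most $8/\sqrt{399}+16/399<1/2$. ∎

**Lemma 3.** *W.h.p., for all $\rho>0$, $\kappa>0$ and $a\in\mathbb R$, we have $\nu_\rho\asymp1+\rho\|\theta_H\|$, and*
$$
\|g_\kappa(\xi_\rho-m_\rho\theta_H)\|^2\lesssim\nu_\rho^2\big(V_H(\kappa)+t/T\big), \tag{5}
$$
$$
\|g_\kappa(\xi_\rho-a\Lambda_H^{-1}\theta_H)\|^2\ge\nu_\rho^2\big(V_H(\kappa)/8-18t/T\big). \tag{6}
$$

*Proof.* **Step 1: The direction of $\theta_H$.** Write $\theta_H=\vartheta u$, with $\vartheta\ge0$ and $\|u\|=1$, and put $w=G_Hu$. W.h.p.,
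$$
|\iota^\top w|+\big|\|w\|^2-1\big|\le C\sqrt{t/T}\le1/2 .
$$
We have $r_\rho=x\iota+yw$, where $y=-\rho\vartheta$ and $x=1+y\vartheta$. Therefore $\nu_\rho\asymp|x|+|y|\asymp1+\rho\vartheta$. With $\Pi_u=I-uu^\top$,
$$
\xi_\rho=\Pi_uG_H^\top r_\rho+u\,(w+\vartheta\iota)^\top r_\rho .
$$
The coefficient of $u$ equals $y+\vartheta x+O(\nu_\rho\sqrt{t/T})$, and $y+\vartheta x=m_\rho\vartheta$.

**Step 2: The first $k$ coordinates.** Let the columns of $Q$ be an orthonormal basis of the span of $\iota$ and $w$. This plane contains every $r_\rho$. The matrix $\Pi_uG_H^\top$ is independent of $w$. Conditionally on $w$, the matrix $Y=\sqrt T\,\Pi_uG_H^\top Q$ is therefore distributed as $\Pi_uN$, with $N$ an $h\times2$ standard Gaussian matrix.

Put $x_k^2=2t+k/4$, so that $\sum_ke^{-x_k^2/2}\le8e^{-t}$. This allows a union bound over $k\le h$. The norm of the first $k$ rows of $Y$ is stochastically dominated by that of a $k\times2$ standard Gaussian matrix. It is thus at most $\sqrt k+\sqrt2+x_k$ for all $k$, w.h.p. Together with Step 1, this gives
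$$
\sum_{j\le k}(\xi_\rho-m_\rho\theta_H)_j^2\lesssim\nu_\rho^2(k+t)/T .
$$

Next, consider the vectors supported on the first $k$ coordinates and orthogonal to both $u$ and $\Lambda_H^{-1}u$. They form a nonrandom subspace of dimension at least $k-2$. On this subspace, $\xi_\rho-a\Lambda_H^{-1}\theta_H$ has the same projection as $\Pi_uG_H^\top r_\rho$, and $Y$ projects to a standard Gaussian matrix. W.h.p., for all $k\ge4$, the smallest singular value of that matrix is at least
$$
\sqrt{k-2}-\sqrt2-x_k\ge\sqrt k/2-3\sqrt{2t}.
$$
Since $(\sqrt k/2-3\sqrt{2t})_+^2\ge k/8-18t$, we obtain
$$
\sum_{j\le k}(\xi_\rho-a\Lambda_H^{-1}\theta_H)_j^2\ge\nu_\rho^2(k/8-18t)/T .
$$
For $k\le3$ this is trivial.

**Step 3: Summation by parts.** The diagonal entries $f_j$ of $g_\kappa^2$ are nonincreasing and lie in $[0,1]$. Put $f_{h+1}=0$. Multiply the two bounds on partial sums by $f_k-f_{k+1}$ and sum over $k$. This gives (5) and (6). ∎

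The rest of Appendix A is deterministic on the events of Lemmas 2 and 3.

### A.4 Lower Bounds

One lemma handles both losses, by allowing an arbitrary scale $\rho$.

**Lemma 4.** *Let $z\in\mathbb R$ be admissible, let $\rho>0$, and suppose that $d:=\|b/\rho-\theta\|\le c$. Then $\|\theta_L\|\lesssim d$, $\nu_\rho\asymp1+\rho$ and $\bar z\ne0$. Moreover, for $\kappa=|\bar z|\rho/\nu_\rho$,*
$$
V(\kappa)+\Big\|\mathrm{sgn}(\bar z)(I-g_\kappa)\theta_H-\frac{m_\rho}{\nu_\rho}g_\kappa\theta_H\Big\|^2\lesssim d^2+t/T. \tag{7}
$$

*Proof.* Lemma 2(c) gives $\omega\|\alpha\|\lesssim\rho d$. Lemma 2(b) then gives $\|b_L\|+\|E\alpha\|\lesssim\rho d$, and so $\|\theta_L\|\lesssim d$. For small $c$, it follows that $\|\theta_H\|\asymp1$ and $\nu_\rho\asymp1+\rho$.

By the first identity in (4),
$$
\|\bar z\alpha-r_\rho\|\le C\rho d\le\nu_\rho/2 .
$$
Thus $|\bar z|\|\alpha\|\ge\nu_\rho/2$. In particular, $\bar z\neq0$ and $\omega/\kappa\le2\omega\|\alpha\|/\rho\lesssim d$. Consequently,
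$$
V(\kappa)-V_H(\kappa)\le\omega^2/\kappa^2\lesssim d^2 .
$$

By the second identity in (4) and Lemma 2(a), $\|\bar z\Lambda_H^{-1}b_H-\xi_\rho\|\lesssim\rho d$. Also $\|\bar zg_\kappa\Lambda_H^{-1}\|\le|\bar z|/\kappa=\nu_\rho/\rho$. Multiplying by $g_\kappa$ and replacing $b_H$ by $\rho\theta_H$ therefore yields
$$
\|g_\kappa(\xi_\rho-\bar z\rho\Lambda_H^{-1}\theta_H)\|\lesssim\rho d+\nu_\rho d\lesssim\nu_\rho d. \tag{8}
$$
Comparing with (6) gives $V_H(\kappa)\lesssim d^2+t/T$. Finally,
$$
\bar z\rho\,g_\kappa\Lambda_H^{-1}=\mathrm{sgn}(\bar z)\,\nu_\rho(I-g_\kappa),
$$
so (8) and (5) bound the second term in (7). ∎

*Proof of part (2).* Take $\rho=s$. Then $d\asymp\delta(b)$, the $\kappa$ of Lemma 4 is comparable to $|\bar z|$, and $m_s=s\|\theta_L\|^2\lesssim d$. Since
$$
B(\kappa)\le\|(I-g_\kappa)\theta_H\|^2+\|\theta_L\|^2,
$$
the claim follows from (7).

*Proof of part (3).* Fix an admissible $z$. We may assume $\ell(b)\le c$, because $\inf(U+V)\le\|\theta\|^2$. Take $\rho=\theta^\top b/\|\theta\|^2>0$, so that $d^2=\|\theta\|^2\ell(b)/(1-\ell(b))$.

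By Lemma 4, $|m_\rho|/\nu_\rho\le C_1$ for some constant $C_1$. Let $\kappa$ be as in that lemma, and put $\kappa'=\kappa/(2+2C_1)$. If $j\le h$ and $\lambda_j\le\kappa'$, then the coefficient of $\theta_j$ in (7) is at least $1/2$ in absolute value. Together with $\|\theta_L\|\lesssim d$, this gives
$$
U(\kappa')+V(\kappa')\lesssim\ell(b)+t/T .
$$
Now take the infimum over $z$. ∎

### A.5 Upper Bound

*Proof of part (1).* Let $V=V(\kappa)\le c$ and $\bar z=\kappa$. The number $k$ of eigenvalues above $\kappa$ is at most $4TV\le T/100$. It follows that
$$
\omega^2\le\frac1T\sum_{j>n/2}\lambda_j^2\le4\kappa^2V,\qquad \|\theta_L\|^2\le4B(\kappa).
$$
Hence $\|E\|\le\kappa/2$, and $W\Lambda W^\top+zI\succeq\kappa I+E\succ0$. The matrix $M=(I+E/\kappa)^{-1}$ satisfies $\frac23I\preceq M\preceq2I$ and $\|M-I\|\lesssim\sqrt V$.

Put $v=b_H-s\theta_H$, $J=\kappa\Lambda_H^{-1}$ and $X=W_H^\top MW_H$. By (4),
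$$
\kappa\alpha=M(r_s-W_Hv),\qquad (J+X)v=y:=W_H^\top Mr_s-sJ\theta_H .
$$

We claim that $J+X\succeq cI$. Write a vector as $x=x'+x''$, where $x'$ contains its first $k$ coordinates. Then $\|x''\|^2\le x^\top Jx$. By Lemma 2(a), $\|x'\|\le2\|W_Hx\|+C\|x''\|$. Since $\|W_Hx\|^2\lesssim x^\top Xx$, the claim follows.

Now $g_\kappa=(I+J)^{-1}$, $\|X\|\lesssim1$, and
$$
(J+X)^{-1}=g_\kappa+(J+X)^{-1}(I-X)g_\kappa .
$$
Therefore $\|v\|\lesssim\|g_\kappa y\|$. Expand
$$
g_\kappa y=g_\kappa W_H^\top(M-I)r_s+g_\kappa(\xi_s-m_s\theta_H)+m_sg_\kappa\theta_H-s(I-g_\kappa)\theta_H .
$$
Since $\nu_s\lesssim1$, the squared norms of these terms are $O(V)$, $O(V+t/T)$, $O(B(\kappa))$ and $O(B(\kappa))$, respectively. The second bound is (5).

In particular $\|v\|\lesssim1$, so $\kappa\|\alpha\|\lesssim1$. Lemma 2(b) gives $\|b_L\|\lesssim\omega/\kappa\lesssim\sqrt V$. Adding the bounds on $v$, $b_L$ and $\theta_L$ proves part (1). ∎

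### A.6 Final Step

If $R_\bullet<c$, apply part (1) along a minimizing sequence of values of $\kappa$. Otherwise use $\delta_\bullet^2\le1$. This proves the upper bound in (1). The lower bound follows in the same way from part (2) and $R_\bullet\le\|\theta\|^2$. In both directions, $z\ge0$ corresponds to $z+\Delta\ge\Delta$. ∎

## B Proofs of Theorems 2 and 3

Subscripts and primes indicate the library. In an arbitrary basis, put $\Gamma=\kappa(K+\kappa I)^{-1}$. Then $A=\theta^\top\Gamma\theta$ and $B=\|\Gamma\theta\|^2$. Thus
$$
B\le A\le\|\theta\|\sqrt B. \tag{9}
$$
Adding factors cannot increase $A$, and it cannot decrease $V$ or $\Delta$.

### B.1 Merging Libraries

**Lemma 5.** *Let $K'=K_1+K_2$ and $\kappa>0$. If $\bullet=+$, assume also that $\kappa\ge\max(\Delta_1,\Delta_2)$. Then*
$$
R_\bullet(K')\lesssim A_1(\kappa)+V_1(\kappa)+V_2(\kappa).
$$
*If $K_1$ and $K_2$ commute, $A_1$ may be replaced by $B_1$.*

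*Proof.* We have $B'\le A'\le A_1$. In the commuting case, a common eigenbasis gives $B'\le B_1$. By Weyl's inequality,
$$
\lambda_{2j}(K')\le\lambda_{2j-1}(K')\le\lambda_j(K_1)+\lambda_j(K_2).
$$
The map $x\mapsto x/(x+\kappa)$ is increasing and subadditive, so $V'\le4(V_1+V_2)$. This settles the case $\bullet=\mathbb R$.

For $\bullet=+$, we may assume that both $V_i(\kappa)\le1/4$, since $R_+(K')\lesssim1$. Then each $K_i$ has at most $T$ eigenvalues above $\kappa$. Hence
$$
\Delta'\le\frac2T\sum_{j>n/2}\big(\lambda_j(K_1)+\lambda_j(K_2)\big)\le4(200\kappa+\kappa)=804\kappa .
$$
Evaluate $B'+V'$ at $804\kappa$. ∎

### B.2 Proof of Theorem 2

Part (1) is trivial if $q>T$. Otherwise the added library has $V_2\le q/T$ and $\Delta_2=0$. Apply Lemma 5 and (1).

For part (2), the Sherman–Morrison formula for $K'=K+vv^\top$ gives
$$
\Gamma'\theta=\Gamma\theta-\frac{v^\top\Gamma\theta}{\kappa+v^\top\Gamma v}\,\Gamma v. \tag{10}
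$$
Let $u$ be a unit vector with $Ku=0$ and $u^\top\theta=0$, such as an appended asset. Then $\Gamma u=u$, and the $u$-component of (10) yields
$$
\sqrt{B'(\kappa)}\ge\frac{|u^\top v|\,|v^\top\Gamma\theta|}{\kappa+v^\top\Gamma v}. \tag{11}
$$

Write $\Phi=\Phi_\bullet(K)$. If $A(0+)\ge\Phi/2$, then $B(\kappa)\ge B(0+)=A(0+)\ge\Phi/2$ for all $\kappa$. In this case take $v=u$, which leaves $B$ unchanged.

Otherwise, since $A(\infty)=\|\theta\|^2\ge\Phi$, there is a $\kappa_0$ with $A(\kappa_0)=\Phi/2$. Take
$$
v=\sqrt{\kappa_0/A(\kappa_0)}\;\theta+\sqrt{\kappa_0}\;u .
$$
At $\kappa_0$, we have $v^\top\Gamma\theta=\sqrt{\kappa_0A(\kappa_0)}$ and $v^\top\Gamma v=2\kappa_0$. By (11),
$$
B'(\kappa)\ge A(\kappa_0)/9=\Phi/18\qquad\text{for all }\kappa\ge\kappa_0 .
$$
Any $\kappa<\kappa_0$ allowed in $R_\bullet(K')$ is also allowed in $\Phi_\bullet(K)$, because $\Delta'\ge\Delta$. For such $\kappa$,
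$$
V'(\kappa)\ge V(\kappa)\ge\Phi-A(\kappa)\ge\Phi/2 .
$$
In every case $R_\bullet(K')\ge\Phi/18$, and (1) completes the proof. ∎

### B.3 Proof of Theorem 3

For $0<\eta\le1$,
$$
V(\eta\kappa)\le\frac{V(\kappa)}{\eta^2},\qquad
A(\eta\kappa)\le\eta A(\kappa)+B(\kappa),\qquad
A(\eta\kappa)\le\eta\|\theta\|^2+U(\kappa). \tag{12}
$$
The first and third inequalities are immediate term by term. For the second, put $x=\kappa/(\lambda+\kappa)$ and observe that
$$
\frac{\eta\kappa}{\lambda+\eta\kappa}=\eta x+\frac{\eta(1-\eta)x^2}{1-(1-\eta)x}\le\eta x+x^2 .
$$

To prove (3), let $\varepsilon$ be a large constant times $\mathcal E(K_1)+\mathcal E(K_2)+t/T$. We may assume $\varepsilon\le1$. Theorem 1 provides $\kappa_1,\kappa_2$ with $(B_i+V_i)(\kappa_i)\le\varepsilon$ in the HJ cases, and $(U_i+V_i)(\kappa_i)\le\varepsilon$ in the Sharpe case. For $\delta_+^2$, it also gives $\kappa_i\ge\Delta_i$.

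Relabel so that $\kappa_1\ge\kappa_2$. Then $V_2(\kappa_1)\le\varepsilon$. Apply Lemma 5 at $\eta\kappa_1$, using (9) and (12).

- For $\delta_+^2$, take $\eta=1$. The bound is $O(\sqrt\varepsilon)$.
- For $\delta_{\mathbb R}^2$, the bound is $O(\eta\sqrt\varepsilon+\varepsilon/\eta^2)$. Take $\eta=\varepsilon^{1/6}$.
- For $\ell_{\mathbb R}$, the bound is $O(\eta+\varepsilon/\eta^2)$. Take $\eta=\varepsilon^{1/3}$.

Thus $R_\bullet(K_1+K_2)\lesssim\varepsilon^\gamma$. Now (1) and $\ell\lesssim\delta^2$ give (3).

For (2), we may assume $\mathrm{rank}(K_2)\le T$. Repeat the argument with $\varepsilon$ defined from $K_1$ alone, using $V_2\le\mathrm{rank}(K_2)/T$ and $\Delta_2=0$. In the commuting case, take $\eta=1$ and use $B_1$ in Lemma 5. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4

On the first two coordinates, $K$ equals $K_0$, where
$$
K_0=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad
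(K_0+\kappa I)^{-1}=\frac1{1+3\kappa+\kappa^2}\begin{pmatrix}2+\kappa&-1\\-1&1+\kappa\end{pmatrix}.
$$
The other nonzero eigenvalues are $p$ copies of $\varepsilon^{3/2}$. For $\varepsilon\le1/800$, we therefore have
$$
\sqrt\varepsilon/2\le\Delta\le\sqrt\varepsilon,\qquad A(\kappa)\le2\kappa,\qquad B(\kappa)\lesssim\kappa^2,\qquad V(\kappa)\lesssim\frac1T+\frac{\varepsilon^2}{\kappa^2}.
$$
Taking $\kappa=\sqrt\varepsilon$ gives $R_\bullet(K)\lesssim\varepsilon$.

Put $\kappa_0=\varepsilon^\gamma$, $v=\mathbf e_2+\sqrt{\kappa_0}\,\mathbf e_3$ and $u=\mathbf e_3$. At $\kappa_0$, we have $|v^\top\Gamma\theta|\ge\kappa_0/5$ and $v^\top\Gamma v\le2\kappa_0$. By (11), $B'(\kappa_0)\ge\kappa_0/225$.

If $\bullet=+$, every allowed $\kappa$ is at least $\Delta'\ge\kappa_0/2$, so $B'(\kappa)\gtrsim\kappa_0$. If $\bullet=\mathbb R$, the same bound holds for $\kappa\ge\kappa_0$, while for $\kappa<\kappa_0$,
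$$
V'(\kappa)\ge\frac pT\Big(\frac{\varepsilon^{3/2}}{2\kappa_0}\Big)^2\ge\frac{\kappa_0}4 .
$$
Thus $R_\bullet(K')\gtrsim\varepsilon^\gamma$. For small $c$, the term $t/T\le\varepsilon$ in (1) can be absorbed. This gives the lower bound, and (2) gives the upper bound.

Now add $Z_1$ as well. By (10) with $v=\theta$, this multiplies $\Gamma'\theta$ by $\kappa/(\kappa+A'(\kappa))\ge1/3$. It cannot decrease $V'$ or $\Delta'$, so the lower bounds persist. The two added factors alone have $\Delta=0$, $V\le2/T$ and $B(0+)=0$. Hence their $R_+$ is at most $2/T$.

Finally, we verify the remark that the tail is unchanged. The leading $3\times3$ block of $K'$ has determinant $\kappa_0$ and trace at most $5$. Its eigenvalues are therefore at least $\kappa_0/25>\varepsilon^{3/2}$. ∎

### C.2 Proof of Corollary 1

For $T^{-1/2}\le\kappa\le1$, we have $B(\kappa)\asymp\kappa^2$, $A(\kappa)\asymp\kappa$, and
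$$
V(\kappa)\asymp\frac1T\sum_{j\le P}\min\Big(1,\frac1{j\kappa^2}\Big)\asymp\frac{\log T}{T\kappa^2}.
$$
Outside this range, $B+V\gtrsim1$. Minimizing gives $R_{\mathbb R}\asymp(\log T/T)^{1/2}$ and $\Phi_{\mathbb R}\asymp(\log T/T)^{1/3}$.

Also $\Delta\asymp\sqrt P/T$. For large $T$, it lies between $(\log T/T)^{1/4}$ and $1$. Hence $R_+\asymp\Delta^2$ and $\Phi_+\asymp\Delta$.

The term $t/T$ is of smaller order than all four quantities. Apply (1) and Theorem 2. Since $A(0+)=0$, the factor constructed in Appendix B.2 is a noisy multiple of $Z_1$. ∎

### C.3 Proof of Theorem 5

As $z\to\infty$, we have $zb(z)\to KW^\top\iota$. W.h.p., the first coordinate of this limit is at least $1/2$. The other coordinates have total squared norm $\sigma^4\chi_p^2/T\lesssim\varepsilon$. Thus $\ell_+(K)\lesssim\varepsilon$.

On the first two coordinates, $K_\eta$ equals
$$
\begin{pmatrix}2&\eta\\\eta&\eta^2\end{pmatrix}.
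$$
For $\eta\le1$, its eigenvalues satisfy $2\le\lambda_+\le3$ and $\lambda_-=\eta^2/\lambda_+$. Let $\theta_\pm$ be the corresponding coordinates of $\theta$. The top left entry of the inverse matrix is $1=\theta_+^2/\lambda_++\theta_-^2/\lambda_-$. Therefore
$$
\eta^2/3\le\lambda_-\le\eta^2/2,\qquad \theta_-^2\ge\lambda_-/2\ge\eta^2/6. \tag{13}
$$

*Part (1).* For $\kappa\ge\eta^2$, (13) gives $U(\kappa)\ge\eta^2/6$. For $\kappa<\eta^2$, since $\sigma^2\le\eta^2$,
$$
V(\kappa)\ge\frac pT\Big(\frac{\sigma^2}{2\eta^2}\Big)^2=\frac{\eta^2}4 .
$$
Theorem 1(3) gives $\ell_{\mathbb R}(K_\eta)\gtrsim\eta^2=\varepsilon^{1/3}$. The upper bound is (2).

*Part (2).* Work in the original coordinates, and let $W_0$ be the first two columns of $W$. For $z\ge0$, put $\kappa=z+p\sigma^2/T\ge\varepsilon^{-2}$. By Lemma 1 and $\|W_0\|\lesssim1$, w.h.p.
$$
WK_\eta W^\top+zI=\kappa I+N,\qquad \|N\|\lesssim1/\varepsilon,
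$$
where $N$ does not depend on $z$. Hence $\|\kappa\alpha-\iota\|\lesssim\varepsilon$ for all $z\ge0$.

W.h.p., each coordinate of $W_0^\top\iota$ is within $\sqrt{2t/T}\le\sqrt{2\varepsilon}$ of its mean. So $x=\kappa W_0^\top\alpha$ satisfies $|x_1-1|\le2\sqrt\varepsilon$ and $|x_2|\le2\sqrt\varepsilon$. It follows that $y=x_1+\eta x_2$ lies in $[1/2,3/2]$. Then
$$
0\le\kappa b_1=x_1+y\le3,\qquad \kappa b_2=\eta y\ge\eta/2 .
$$
Therefore $1-\ell(b)\le b_1^2/b_2^2\le36/\eta^2\lesssim\varepsilon$.

*Part (3).* In the PC basis of $K_\eta$, any such portfolio has the form $b=\Lambda W^\top\alpha$ for some $\alpha\in\mathbb R^T$. We may assume $\ell=\ell(b)\le1/2$. Put $\rho=\theta^\top b>0$, so that $\|b/\rho-\theta\|\le\sqrt{2\ell}$.

We have $\omega^2\ge(p-n)\sigma^4/T\ge\varepsilon/2$. Lemma 2(c) then gives $\sqrt\varepsilon\,\|\alpha\|\lesssim\rho\sqrt\ell$. By (13), $\sigma^2<\lambda_-\le\sqrt\varepsilon$, so this PC belongs to $H$. By Lemma 2(a), the corresponding coordinate of $b$ satisfies
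$$
|b_-|\lesssim\lambda_-\|\alpha\|\lesssim\rho\sqrt\ell .
$$
Hence $|\theta_-|\lesssim\sqrt\ell$, and (13) yields $\ell\gtrsim\eta^2=\sqrt\varepsilon$. ∎
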